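# AFA-SCOUT: MINIMAX-OPTIMAL ONLINE FEATURE ACQUISITION UNDER A GLOBAL BUDGET

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Active Feature Acquisition (AFA), a learner buys some of $V$ features before classifying each of $T$ samples into $K$ classes, and all purchases share a budget $B$. Odeh, Huang and El Gamal state the regret bound $\mathcal O(\sqrt{KW\,\mathrm{OPT_{LP}}}+\mathrm{OPT_{LP}}/\sqrt B)$, where $W\asymp2^V/\sqrt V$. This bound is vacuous until $T$ is exponential in $V$. We show that, once $T$ exceeds a polynomial threshold and for every budget $B\le T/2$, the minimax regret is, up to absolute constants,

$$\big(\ell\cdot\min\{\ell,T/B\}\big)^{1/3}\sqrt{\omega T},\qquad \omega=\min\{W,T^{1/3}\},\quad \ell=\log(eW/\omega).$$

In particular, our algorithm *AFA-Scout* has regret $\mathcal O(\min\{(VT)^{2/3},\sqrt{WT}\})$, with no factor of $K$, no logarithm and no $1/\sqrt B$ term. At polynomial horizons the improvement is exponential in $V$. The upper bound covers general plug-in predictors, including the nearest-class-mean rule, and the matching lower bound is for this general class. For the nearest-class-mean rule itself we prove a lower bound within a polynomial factor in $V$.

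## 1. Introduction

A classifier that pays for its inputs has to decide which of them are worth their price. AFA studies this decision, both on stored data [2] and on data streams [3]. On a stream, a purchase also reveals how well every subset of the purchased features would have predicted the label. The learner must weigh this information against a budget shared by all samples.

Odeh, Huang and El Gamal [1] modelled the streaming problem as Bandits with Knapsacks (BwK) [4], with one arm per feature subset and a predictor trained along the way. Their main theorem replaces the number of arms $2^V$ by the size $W$ of the largest antichain of subsets. Their argument takes $B=\Omega(T)$, and they give no lower bound. Earlier, Zolghadr et al. [5] studied an adversarial version in which costs are added to the loss. They proved regret of order $\sqrt{2^VT}$, up to the complexity of the predictor class, and an exponential lower bound at long horizons.

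Subset feedback is a special case of graph feedback [6, 7]. Without a budget, the regret on a graph with independence number $\alpha$ is $\tilde{\mathcal O}(\sqrt{\alpha T})$. Eldowa et al. [8] sharpened the logarithm for undirected graphs, and Zhang et al. [9] obtained first-order bounds for directed graphs. Kocák and Carpentier [10] showed that this rate can be loose when $T<\alpha^3$, where a $T^{2/3}$ regime appears. They characterized the regret up to powers of the logarithm of the number of arms, which here are powers of $V$. Chen, He and Zhang [11] found tight rates when arms are observed in disjoint groups. These results involve neither a budget nor rewards that drift as a predictor learns.

This paper makes three contributions. First, we give an algorithm for arbitrary costs and budgets whose regret is $\mathcal O(\min\{(VT)^{2/3},\sqrt{WT}\})$ after a polynomial number of rounds. Its main new device is a sparse random family of *scouts*, which are subsets with inflated confidence bounds. Second, we prove a lower bound that matches its precise rate, including the transition between the two regimes and the dependence on $B$. Finally, we show that both regimes already occur for the nearest-class-mean rule of [1].

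Several tools are borrowed. Optimism inside a linear program comes from Agrawal and Devanur [12], and scaling the confidence radius by the horizon per arm comes from MOSS [13]. Our counting lemma uses Lubell's random chain [14] to obtain a supersaturation bound of Kleitman's type [15]. The first lower bound uses the secret sharing scheme of Ito, Saito and Nishizeki [16], and its grouped structure is in the spirit of [11].

## 2. Problem Formulation

We use the protocol of [1]. The samples $(X_t,Y_t)\in[0,1]^V\times[K]$, $t\le T$, are i.i.d. from an unknown law, and $K\ge2$. Class $y$ has probability $\pi_y>0$ and means $\theta^*_{y,v}=\mathbb E[X_v\mid Y=y]$.

The costs $c_v\ge0$ are known, and $c(S)=\sum_{v\in S}c_v\le1$. Features in a set $S_0$ are free. An action is any $S\subseteq[V]$. It reveals the features in $S\cup S_0$, and $X_S,\theta_S$ denote restrictions to those features.

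In round $t$ the learner chooses $S_t$, sees $X_{t,S_t}$, predicts with its current predictor $h_{t,S_t}$, and then sees $Y_t$. It must satisfy $\sum_tc(S_t)\le B$ on every sample path. Without loss of generality $0<B\le T$, and we put $q=B/T$.

Let $r_t(S)=\mathbf 1\{h_{t,S}(X_{t,S})=Y_t\}$, and let $\mu_t(S)$ be its mean given the past. Let $\mu^*(S)$ be the accuracy of the optimal predictor from $X_S$. Write $\Delta_q$ for the set of distributions $p$ over actions with $c\cdot p\le q$, and define

$$\nu=\max_{p\in\Delta_q}\mu^*\cdot p,\qquad \mathrm{OPT_{LP}}=T\nu,\qquad \mathrm{regret}(T)=\mathrm{OPT_{LP}}-\mathbb E\sum_{t}r_t(S_t).$$

Fix a maximizer $p^*$ and put $\mathrm{gap}(p)=\nu-\mu^*\cdot p$. With $w(S)=\max\{1,c(S)/q\}$, every $p\in\Delta_q$ satisfies

$$p(S)w(S)\le1,\qquad \sum_Sp(S)w(S)\le2.\tag{1}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Set

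$$W=\binom V{\lfloor V/2\rfloor},\quad \omega=\min\{W,T^{1/3}\},\quad \ell=\log\frac{eW}{\omega},\quad \kappa=\min\Big\{\ell,\frac TB\Big\},$$

$$R=(\ell\kappa)^{1/3}\sqrt{\omega T}.$$

We will often use $\omega\asymp2^VV^{-1/2}e^{-\ell}$.

## 3. Proposed Method

*AFA-Scout* runs a survey for $T_1$ rounds and then an optimistic main phase. Its tuning depends only on $V$, $T$, $B$ and the costs.

### 3.1 Confidence bounds with scouts

Let $n_0=T/\omega$ and $\delta_0=n_0^{-1/2}$. With $x=n/n_0$, define

$$\beta(n)=\delta_0\max\{x^{-5/6},x^{-1/3}\},\qquad \varphi(n)=\delta_0\max\{x^{-2/3},x^{-1/3}\}\le\beta(n),$$

and $\beta(0)=\infty$.

Before round 1, each action independently becomes a *scout* with probability $\rho=V^{-3/4}e^{-\ell}$. The remaining actions are *ordinary*. Put $\zeta=V^{1/12}$. Let $H_S=120\zeta$ for scouts and $H_S=2$ for ordinary actions.

Let $N_t(S)$ count the main-phase rounds $i<t$ with $S\subseteq S_i$, and let $\hat\mu_t(S)$ be the average of $r_i(S)$ over them (zero if there are none). The index is

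$$f_t(S)=\min\big\{\mathrm{cap}(S),\ \hat\mu_t(S)+H_S\,\beta(N_t(S))\big\}.\tag{2}$$

The cap is $38$ for a scout. For an ordinary action it is the survey estimate $\tilde\mu(S)\in[0,1]$ of Section 3.2.1.

**Lemma 1 (Noise envelope).** *Let $M_S(n)$ be the sum of $r_t(S)-\mu_t(S)$ over the first $n$ main-phase rounds with $S\subseteq S_t$, or over all of them if there are fewer. Put*

$$\xi_S=\max\Big\{1,\ \sup_{n\ge1}\frac{|M_S(n)|}{n\varphi(n)}\Big\}.$$

*Conditionally on the scouts, $\mathbb P(\xi_S>z)\lesssim e^{-z^2}$ for $z\ge1$.*

*Proof.* We have $n\varphi(n)=\sqrt{n_0}\max\{x^{1/3},x^{2/3}\}$. For $j\in\mathbb Z$, the maximal Azuma–Hoeffding inequality bounds the probability of a violation with $2^j\le x<2^{j+1}$ by $2\exp(-z^22^{|j|/3})$. Sum over $j$. ∎

### 3.2 Acquisition policy and budget

#### 3.2.1 Survey phase

If $T\ge W^3$, there is no survey. We set $T_1=0$, $\delta_1=0$ and $\tilde\mu\equiv1$, and the family $\mathcal U$ of *unsurveyed* actions contains every action.

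Otherwise $\omega=T^{1/3}$, and we set

$$g=\min\{48\ell,1/q\},\quad m=(T^2\ell/g^2)^{1/3},\quad T_1=\lceil gm\rceil,\quad \delta_1=\sqrt{6\ell/m}.$$

In both cases,

$$T_1+T\delta_0+T\delta_1+\sqrt T\lesssim R.\tag{3}$$

If $T_1>T$, the learner uses only free features, and its regret is at most $T\lesssim R$. From now on assume $T_1\le T$.

To define the survey, let $\Phi(s)=\sum_v\min\{c_v/s,1\}$, and fix the smallest $s\ge q$ with $\Phi(s)\le g$. A survey round $t$ includes feature $v$ exactly when $t\le mq/\max\{s,c_v\}$. The survey therefore costs at most $mq\Phi(s)\le qT_1$.

If $s=q$, put $\mathcal U=\varnothing$. If $s>q$, put $\mathcal U=\{S:c(S)\le s\}$. In the latter case $\Phi(s)=g<\Phi(q)\le1/q$, so

$$\Phi(s)=48\ell\le V.\tag{4}$$

For $S\notin\mathcal U$ and $v\in S$ we have $\max\{s,c_v\}\le q\,w(S)$. Hence $S\subseteq S_t$ in the first $n_S=\lfloor m/w(S)\rfloor$ rounds, and we let $\tilde\mu(S)$ be the average of $r_t(S)$ over those rounds. If $n_S=0$ or $S\in\mathcal U$, we put $\tilde\mu(S)=1$.

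#### 3.2.2 Main phase

The learner picks a vertex $p_t$ of $\Delta_q$ that maximizes $f_t\cdot p$, and draws $A_t\sim p_t$. Such a vertex is supported on at most two actions.

Each cost scale has its own account. Scale $0$ consists of the actions with $c(S)\le q$, and scale $j\ge1$ of those with $2^{j-1}q<c(S)\le2^jq$. Before the draw, account $j$ receives

$$d_{t,j}=\sum_{S\text{ in scale }j}p_t(S)c(S).$$

The draw is *refused* in two cases:

- (a) $A_t$ has scale $j\ge1$ and account $j$ holds less than $c(A_t)$;
- (b) case (a) does not apply, but $c(A_t)$ exceeds the remaining budget.

After a refusal, $S_t=\varnothing$. Otherwise $S_t=A_t$, and its account is debited. Account $0$ may go negative.

**Lemma 2 (Hard budget).** *The budget is never exceeded, and the expected number of refusals is $\lesssim\sqrt T$.*

*Proof.* Feasibility is immediate. Let $Q_{t,j}$ be the total cost of the scale-$j$ draws up to round $t$, accepted or not, minus the deposits into account $j$. This is a martingale whose increments have conditional variance at most $2^jq^2$. Doob's inequality gives $\mathbb E\max_t|Q_{t,j}|\le2q\sqrt{2^jT}$.

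Fix $j\ge1$ and let $t$ be its last refusal of kind (a). The account cannot pay for $A_t$, so the earlier refused draws of scale $j$ cost less than $Q_{t,j}$ in total. The expected number of kind-(a) refusals in scale $j$ is thus at most $1+4\sqrt{2^{-j}T}$. It is also at most the expected number of draws in that scale, which is at most $2^{1-j}T$. The smaller of these bounds is $\lesssim\sqrt{2^{-j}T}$, and the sum over $j$ is $\lesssim\sqrt T$.

At a refusal of kind (b), accepting the draw would bring total spending to at most $qt+Q_{t,0}$. Hence $T-t<Q_{t,0}/q$, and the expected number of these refusals is at most $1+2\sqrt T$. ∎

### 3.3 Predictor updates and subset feedback

The learner is given *plug-in rules* $h_S(\cdot\,;\theta_S)$ and closed convex parameter sets $\Theta_S$. The choice in [1] is the nearest-class-mean rule $\arg\min_y\|x_S-\theta_{y,S}\|_2$.

Let $\hat\theta_{t,y,v}$ be the average of all earlier observations of feature $v$ in class $y$, or $1/2$ if there are none. The predictor $h_{t,S}$ is the plug-in rule at the Euclidean projection of $\hat\theta_{t,S}$ onto $\Theta_S$. As in [1], once $Y_t$ is revealed the learner computes $r_t(S)$ for all $S\subseteq S_t$, and only then updates the means.

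## 4. Regret Analysis

**Assumption 1.** For every action $S$:

- $\theta_S^*\in\Theta_S$, and $h_S(\cdot\,;\theta_S^*)$ is an optimal predictor from $X_S$.
- The accuracy $\mu(S;\theta_S)$ of the plug-in rule is differentiable on a neighbourhood of $\Theta_S$, and its gradient is $L$-Lipschitz on $\Theta_S$.

The second item, together with the boundedness in Section 2, is the assumption of [1]. The first item is implicit there, since that paper measures a plug-in rule against the optimal predictors. Define

$$D=2LV\Big(\sum_{y}\frac1{\pi_y}\Big)\log^2(2KVT^2).$$

**Theorem 1 (Upper bound).** *Under Assumption 1, for all costs and budgets, if $T\ge D^{9/2}$ then AFA-Scout satisfies*

$$\mathrm{regret}(T)\lesssim R\lesssim\min\Big\{(VT)^{2/3},\ \sqrt{2^VT/\sqrt V}\Big\}.$$

*Consequently $\mathrm{regret}(T)\lesssim R+D^{9/2}$ for every $T$.*

*Proof sketch.* The survey prevents all but an $e^{-\Omega(\ell)}$ fraction of the actions from being badly overestimated. Among the rest, an ordinary action contained in a nearly optimal scout is rarely responsible for regret, because the linear program prefers the scout. An action with many nearly optimal supersets is likely to lie in such a scout, and only $\mathcal O(W)$ nearly optimal actions have few such supersets. Together these facts leave $\mathcal O(\omega)$ actions to pay for at each accuracy scale. Appendix A gives the full proof. ∎

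The next two theorems hold for all learners, whether or not they use the given rules. In both, $V_0$ is an absolute constant.

**Theorem 2 (Matching lower bound).** *Let $V\ge V_0$, $T\ge V^5$ and $0<B\le T/2$. There are costs and plug-in rules for which every learner has $\mathrm{regret}(T)\gtrsim R$ on some law. This law has two equally likely classes and satisfies Assumption 1 with $L=0$.*

Thus $R$ is the minimax regret in this range of parameters, where the worst case is over costs, rules and laws with $D^{9/2}\le T$.

**Theorem 3 (Nearest-class-mean rule).** *Let $V\ge V_0$ and $T\ge V^6$. Take the nearest-class-mean rule, one free feature and $V-1$ features of cost $1/(V-1)$. For some $B\in[T/3,T/2]$, every learner has*

$$\mathrm{regret}(T)\gtrsim V^{-1/2}\min\big\{\sqrt{WT},\ (T/V)^{2/3}\big\}$$

*on some law. This law has two equally likely classes and satisfies Assumption 1 with $L=0$ for suitable sets $\Theta_S$.*

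The proofs are in Appendices B and C.

## 5. Comparison of Rates

An optimal predictor has accuracy at least $1/K$, so $K\cdot\mathrm{OPT_{LP}}\ge T$. The bound of [1] is therefore always $\gtrsim\sqrt{WT}\gtrsim R$. Table 1 compares the two when $\mathrm{OPT_{LP}}\asymp T$.

**Table 1.** Orders of regret for $T\ge\max\{V^5,D^{9/2}\}$.

| Regime | Bound stated in [1] | $R$ |
|---|---|---|
| $T\le7^V$, $B\asymp T$ | $\sqrt{KWT}$ | $V^{1/3}T^{2/3}$ |
| $T\le7^V$, $B\le T/V$ | $\sqrt{KWT}+T/\sqrt B$ | $(VT)^{2/3}$ |
| $T\ge W^3$ | $\sqrt{KWT}+T/\sqrt B$ | $\sqrt{WT}$ |

Our threshold $D^{9/2}$ depends on $L$ and on the class probabilities. The bound of [1] does not display its dependence on $L$ or on the length of its initialization phase.

We compare with that bound as stated and do not use it. Its proof bounds $\sum_Sp(S)/\sum_{U\supseteq S}p(U)$ by $W$ for an arbitrary distribution $p$. This step fails in general: for $p(S)\propto x^{|S|}$, the sum tends to $2^V$ as $x\to0$. The difficulty is that a learner may explore small sets before their supersets, and the scouts are designed to prevent this.

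## 6. Conclusion

We determined the minimax regret of budgeted online AFA with plug-in predictors, up to absolute constants and beyond a polynomial horizon. The antichain rate $\sqrt{WT}$ is correct only when $T\gtrsim W^3$. At shorter horizons the regret is $T^{2/3}$ times a factor of order at most $V^{2/3}$.

Two questions remain open. For the nearest-class-mean rule alone, Theorems 1 and 3 differ by a factor $\mathcal O(V^{11/6})$, which falls to $\mathcal O(\sqrt V)$ at long horizons. Also, like the combinatorial algorithm of [1], our method enumerates all subsets, so its running time is exponential in $V$.

## Appendix A. Proof of Theorem 1

The second inequality of the theorem follows from $\kappa\le\ell\lesssim V$ and $\ell^{2/3}\sqrt{\omega/W}=\ell^{2/3}e^{(1-\ell)/2}\lesssim1$. The last claim follows because the regret never exceeds $T$. It remains to prove $\mathrm{regret}(T)\lesssim R$ when $T\ge D^{9/2}$. In that case

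$$D^3\le T^{2/3}\le n_0.\tag{5}$$

### Predictor drift

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which*

$$\sum_{t=1}^T\max_{S\subseteq S_t}\big(\mu^*(S)-\mu_t(S)\big)\le D.$$

*Proof.* The point $\theta^*_S$ maximizes $\mu(S;\cdot)$, so the gradient vanishes there. Smoothness and non-expansiveness of the projection give

$$0\le\mu^*(S)-\mu_t(S)\le\tfrac L2\|\hat\theta_{t,S}-\theta_S^*\|_2^2.$$

Each acquisition is chosen before its sample is seen. The pairs $(X_v,Y)$ seen at successive acquisitions of $v$ therefore form an initial segment of an i.i.d. sequence. After $i\ge1$ such pairs, the number $N$ with label $y$ is binomial. For $x\in(0,1]$, Hoeffding's inequality gives

$$\mathbb P\big((\hat\theta_{y,v}-\theta^*_{y,v})^2>x\big)\le2\,\mathbb Ee^{-2Nx}\le2e^{-i\pi_y(1-e^{-2x})}\le2e^{-i\pi_yx/2}.$$

For $x>1$ the probability is zero.

Put $\Gamma=\log(2KVT^2)$. By a union bound, with probability at least $1-1/T$ the squared error is at most $2\Gamma/(i\pi_y)$ for all $y$, $v$ and $1\le i\le T$. For each $v$, each value of $i$ occurs in at most one round in which $v$ is observed. The sum in the lemma is then at most

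$$\frac{LV}2\sum_y\Big(1+\frac{2\Gamma(1+\log T)}{\pi_y}\Big)\le D.\qquad∎$$

### Index errors

Put $e_t(S)=f_t(S)-\mu^*(S)$ and $\delta_*=\delta_0+\delta_1$. By (5), $D/n\le n_0^{1/3}n^{-5/6}\le\beta(n)$. Thus on $\mathcal E$, with $n=N_t(S)\ge1$,

$$-\xi_S\varphi(n)-\beta(n)\le\hat\mu_t(S)-\mu^*(S)\le\xi_S\varphi(n).$$

This gives three bounds on $\mathcal E$, which also hold when the count is zero:

$$e_t(S)\le(H_S+\xi_S)\,\beta(N_t(S)),\tag{6}$$

$$e_t(U)\ge\min\{37,\ 118\zeta\,\beta(N_t(U))\}\quad\text{for scouts $U$ with }\xi_U\le\zeta,\tag{7}$$

$$-e_t(S)\le Z_S:=\delta_0\xi_S^5+(\mu^*(S)-\tilde\mu(S))_+.\tag{8}$$

To check (8), note that the second argument of the minimum in (2) is at least $\mu^*(S)+\beta(n)-\xi_S\varphi(n)$. If $x=n/n_0\ge1$, then $\xi_S\varphi(n)\le\delta_0\xi_S$. If $x<1$ and $\xi_S\varphi(n)>\beta(n)$, then $x^{-1/6}<\xi_S$, so $\xi_S\varphi(n)\le\delta_0\xi_S^5$.

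Now let $S\notin\mathcal U$ with $n_S\ge1$, so that $n_S\ge m/(2w(S))$. Then

$$\|(\mu^*(S)-\tilde\mu(S))_+\mathbf 1_{\mathcal E}\|_{L^2}\le n_S^{-1/2}+D/n_S\lesssim w(S)\delta_1.$$

The last step uses $\ell m\gtrsim T^{2/3}\ge D^2$. For all other $S$ the left side is zero. By Lemma 1, (1) and Minkowski's inequality, every fixed $p\in\Delta_q$ satisfies

$$\|(Z\cdot p)\mathbf 1_{\mathcal E}\|_{L^2}\lesssim\delta_*.\tag{9}$$

Call $S$ *live* if $\tilde\mu(S)>\mu^*(S)+\delta_1w(S)$. Put $\alpha_S=1$ for $S\in\mathcal U$ and $\alpha_S=e^{-3\ell}$ otherwise. Then

$$\mathbb P(S\text{ is live}\mid\text{scouts})\le\alpha_S^2.\tag{10}$$

To see this, let $S\notin\mathcal U$. If $n_S=0$, then $w(S)\ge\sqrt{w(S)}>\sqrt m$, so $\delta_1w(S)>1$ and $S$ is never live. If $n_S\ge1$, then $\mu_t\le\mu^*$ and the Azuma–Hoeffding inequality bound the probability by $\exp(-2n_S\delta_1^2w(S)^2)\le e^{-6\ell}$.

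### Counting sets with few supersets

**Definition 1.** A family $\mathcal F$ of actions is *thin* if each member has fewer than $V/8$ proper supersets in $\mathcal F$.

**Lemma 4.** *We have $\sum_{S\subseteq[V]}\alpha_S\lesssim2^Ve^{-3\ell}$. Every thin family $\mathcal F$ satisfies $\sum_{S\in\mathcal F}\alpha_S\lesssim\omega$.*

*Proof.* Let $\mathcal F$ be thin, and let $\mathcal F^\circ$ consist of its members with size in $[V/4,3V/4]$. By Hoeffding's inequality, the other members number at most $2^{V+1}e^{-V/8}\lesssim We^{-V/16}$.

Draw a uniformly random maximal chain of subsets. It contains a given $S\in\mathcal F^\circ$ with probability at least $1/W$. Given this, it contains a given proper superset $U\in\mathcal F^\circ$ with probability

$$\binom{V-|S|}{|U|-|S|}^{-1}\le\frac4V,$$

since $U\ne[V]$. So $S$ is the largest member of $\mathcal F^\circ$ on the chain with probability at least $1/(2W)$. These events are disjoint, which gives

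$$|\mathcal F|\lesssim W\,\mathbb P(\text{the chain meets }\mathcal F^\circ)+We^{-V/16}\lesssim W.\tag{11}$$

This proves the lemma when there is no survey, since then $\ell=1$. It also proves it when $\mathcal U=\varnothing$.

In the remaining case, $\mathcal U=\{S:c(S)\le s\}$ and (4) holds. Let $J$ contain each feature independently with probability $1/8$. Since $1-e^{-x}\ge\min\{x,1\}/2$,

$$\mathbb P(J\in\mathcal U)\le e\,\mathbb Ee^{-c(J)/s}\le e^{1-\Phi(s)/16}=e^{1-3\ell}.$$

The family $\mathcal U$ is closed under taking subsets, so $|\mathcal U|\le2^V\mathbb P(J\in\mathcal U)$. This proves the first claim.

Let $h(j)$ be the probability that a uniform $j$-element set lies in $\mathcal U$. The function $h$ is non-increasing, and $\mathbb P(|J|\le V/4)\ge1/2$. Hence $h(\lceil V/4\rceil)\le2e^{1-3\ell}$. A chain that meets $\mathcal F^\circ\cap\mathcal U$ has its $\lceil V/4\rceil$-element set in $\mathcal U$. Applying (11) to the thin family $\mathcal F\cap\mathcal U$ and using $V\ge48\ell$ gives $|\mathcal F\cap\mathcal U|\lesssim We^{-3\ell}$. Therefore $\sum_{S\in\mathcal F}\alpha_S\lesssim We^{-3\ell}\lesssim\omega$. ∎

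### A common partner for nearly optimal actions

Under a budget, an action may be useful only when mixed with a cheaper or more expensive partner. The next lemma lets all actions share their partners, which avoids a union bound.

**Lemma 5.** *For each $\gamma>0$ there is $p^\gamma\in\Delta_q$ with the following property. For every action $U$ and every $p\in\Delta_q$ with $\mathrm{gap}(p)\le\gamma$, some $p'\in\Delta_q$ satisfies*

$$\mathrm{gap}(p')\le\gamma,\qquad p'(U)\ge p(U)/2,\qquad p'(S)\le p^\gamma(S)+p^*(S)\quad(S\ne U).$$

*Proof.* By linear programming duality there is $\lambda\ge0$ such that $\psi(S):=\nu+\lambda(c(S)-q)-\mu^*(S)\ge0$ for all $S$. For a non-negative measure $k$ on actions with mass $|k|$, define

$$\mathrm{slack}(k)=\sum_Sk(S)(q-c(S)),\qquad \mathrm{gap}(k)=\nu|k|-\mu^*\cdot k=\psi\cdot k+\lambda\,\mathrm{slack}(k).$$

Let $p^\gamma$ maximize $\sum_Sp(S)(q-c(S))_+$ over all $p\in\Delta_q$ with gap at most $\gamma$, and let $\sigma$ be the maximum. Split $p^\gamma=p^-+p^+$ into its parts on $\{c\le q\}$ and $\{c>q\}$. Then $\mathrm{slack}(p^-)=\sigma$.

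Given $p$ and $U$, feasibility of $p$ implies

$$p(U)|c(U)-q|\le\sum_Sp(S)(q-c(S))_+\le\sigma.$$

Write the left side as $x\sigma$ with $x\in[0,1]$. Let $k$ consist of mass $p(U)$ on $U$, plus $xp^-$ if $c(U)>q$, or plus $xp^+$ otherwise. Its slack is $0$ in the first case and $x\,\mathrm{slack}(p^\gamma)$ in the second. In both cases $\mathrm{slack}(k)\ge0$, $|k|\le2$, and

$$\mathrm{gap}(k)\le\psi\cdot p+\mathrm{gap}(p^\gamma)\le2\gamma.$$

Take $p'=k/2+(1-|k|/2)p^*$. ∎

### Regret decomposition

From here on, sums over $t$ run over the main phase. Lemmas 2 and 3, together with (3) and (5), give

$$\mathrm{regret}(T)\le\mathbb E\sum_t\mathrm{gap}(p_t)+\mathcal O(R).\tag{12}$$

Let $C_t$ maximize $p_t(S)e_t(S)$ over the support of $p_t$, and put $z_t=(p_t(C_t)e_t(C_t))_+\le38$. Let $u_t(p)=\sum_Sp(S)(-e_t(S))_+$. The support of $p_t$ has at most two points, so

$$\nu-u_t(p^*)\le f_t\cdot p^*\le f_t\cdot p_t\le\mu^*\cdot p_t+2z_t.\tag{13}$$

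Thus $\mathrm{gap}(p_t)\le2z_t+u_t(p^*)$. By (8), (9) and $u_t(p^*)\le1$, we have $\mathbb E\sum_tu_t(p^*)\lesssim T\delta_*+1$. It remains to bound $\mathbb E\sum_tz_t$.

If $z_t>0$, round $p_t(C_t)$ and $e_t(C_t)$ down to integer powers of two, $a$ and $\varepsilon$. Call $(a,\varepsilon)$ the *type* of the round and put $\delta=a\varepsilon$, so that $\delta\le z_t<4\delta$. The round is

- *small* if $\delta\le\delta_*$;
- *misled* if $\delta>\delta_*$ and $u_t(p^*+p^{9\delta})>\delta$;
- *regular* otherwise.

This classification is determined before $A_t$ is drawn.

Small rounds contribute at most $4T\delta_*$. On $\mathcal E$, a misled round with a given $\delta$ requires $Z\cdot(p^*+p^{9\delta})>\delta$. By (9) and Markov's inequality, misled rounds contribute in expectation

$$\lesssim1+\sum_{\text{dyadic }\delta>\delta_*}T\delta\,(\delta_*/\delta)^2\lesssim1+T\delta_*.$$

### The effect of the scouts

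Fix a type $(a,\varepsilon)$ with $\delta>\delta_*$, and define the non-random family

$$\mathcal F=\{S:\ \text{some }p\in\Delta_q\text{ has }p(S)\ge a\text{ and }\mathrm{gap}(p)\le9\delta\}.$$

If $S\in\mathcal F$ is contained in a scout that belongs to $\mathcal F$, call the first such scout, in a fixed order, the *guard* of $S$. Call $S\in\mathcal F$ *chargeable* in any of the following cases:

1. $S$ is a scout.
2. $S$ is ordinary and live, and has no guard.
3. $S$ is ordinary and live, and has a guard $U$ with $\max\{\xi_S,\xi_U\}>\zeta$.

**Lemma 6.** *On $\mathcal E$, the action $C_t$ is chargeable in every regular round of type $(a,\varepsilon)$. Moreover,*

$$\mathbb E\sum_{S\text{ chargeable}}(H_S+\xi_S)^3\lesssim\omega.$$

*Proof.* In such a round, (13) gives $\mathrm{gap}(p_t)\le9\delta$ and $f_t\cdot p_t<\nu+8\delta$. In particular $S=C_t$ belongs to $\mathcal F$.

Suppose that $S$ is not chargeable. Then it is ordinary. It is also live, because otherwise its cap and (1) would give $z_t\le\delta_1$. So it has a guard $U$, and $\xi_S,\xi_U\le\zeta$.

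The cap of $S$ gives $\varepsilon\le1$, and (6) gives $\beta(N_t(S))\ge\varepsilon/(3\zeta)$. Since $U\supseteq S$, we have $N_t(U)\le N_t(S)$. Hence (7) gives $e_t(U)>36\varepsilon$.

Apply Lemma 5 with $\gamma=9\delta$ to a distribution that witnesses $U\in\mathcal F$. The resulting $p'$ satisfies

$$f_t\cdot p'\ge\nu-9\delta+\frac a2e_t(U)-u_t(p^*+p^{9\delta})>\nu+8\delta.$$

This contradicts the choice of $p_t$ and proves the first claim.

For the second claim we treat the three cases in turn. By Lemma 1, case 1 contributes $\lesssim2^V\rho\zeta^3\asymp\omega$.

For case 2, condition on the scouts. By (10), Lemma 1 and the Cauchy–Schwarz inequality, an ordinary action with no guard contributes $\lesssim\alpha_S$. The members of $\mathcal F$ with fewer than $V/8$ proper supersets in $\mathcal F$ form a thin family, so they contribute $\lesssim\omega$ by Lemma 4. Any other member has no guard with probability at most

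$$e^{-\rho V/8}\lesssim(\rho V)^{-2}=V^{-1/2}e^{2\ell}.$$

By Lemma 4, these members contribute $\lesssim2^Ve^{-3\ell}V^{-1/2}e^{2\ell}\asymp\omega$.

For case 3, again condition on the scouts, which fixes the guard $U$. By Lemma 1,

$$\mathbb E\big[(2+\xi_S)^6\mathbf 1\{\max\{\xi_S,\xi_U\}>\zeta\}\big]\lesssim e^{-\zeta^2/2}\lesssim1/V.$$

By (10) and Cauchy–Schwarz, $S$ contributes $\lesssim\alpha_SV^{-1/2}$. The sum over $S$ is $\lesssim\omega$ by Lemma 4. ∎

### Overall regret

In a regular round, $z_t$ is the conditional mean of $e_t(C_t)\mathbf 1\{A_t=C_t\}\in[0,38]$. We may therefore sum the latter instead. Refused draws contribute $\lesssim\sqrt T$ in expectation by Lemma 2, and the complement of $\mathcal E$ contributes at most $38$.

Let $G_{a,\varepsilon}$ be the contribution of the accepted draws in regular rounds of type $(a,\varepsilon)$, multiplied by $\mathbf 1_{\mathcal E}$. Put $\eta=\varepsilon/\delta_0\in(1,38\sqrt{n_0}]$. Since $z_t<4a\varepsilon$,

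$$\mathbb EG_{a,\varepsilon}\le4T\delta_0\,a\eta.\tag{14}$$

For a second bound, consider a counted draw of $S$. By (6), it requires $\varepsilon\le(H_S+\xi_S)\beta(N_t(S))$. By the definition of $\beta$, this implies

$$N_t(S)\le n_0(H_S+\xi_S)^3\eta^{-6/5}.$$

The right side is $\gtrsim1$, and each counted draw increases $N_t(S)$. The number of counted draws of $S$ is therefore at most a constant times the right side. Each adds less than $2\varepsilon$, so Lemma 6 gives

$$\mathbb EG_{a,\varepsilon}\lesssim\varepsilon\,n_0\,\eta^{-6/5}\omega=T\delta_0\,\eta^{-1/5}.\tag{15}$$

The geometric mean of (14) and (15) with weights $1/12$ and $11/12$ yields

$$\mathbb EG_{a,\varepsilon}\lesssim T\delta_0\,a^{1/12}\eta^{-1/10}.$$

Both $a\le1$ and $\eta>1$ range over geometric progressions, so the sum over types is $\lesssim T\delta_0$. Altogether, $\mathbb E\sum_t\mathrm{gap}(p_t)\lesssim T\delta_*+\sqrt T$. The theorem now follows from (12) and (3). ∎

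## Appendix B. Proof of Theorem 2

Auxiliary symbols in this appendix and the next are local. A learner that stops early does no worse by continuing with free features, so we assume that it plays all $T$ rounds.

### Parameters

Let $\gamma\le1/10$ be a small absolute constant, and choose $V_0$ after $\gamma$. Put

$$\epsilon=\gamma R/T,\quad G=\max\{1,\lfloor\kappa/2\rfloor\},\quad n=V-G,\quad k=\lfloor n/2\rfloor,\quad N=\binom nk.$$

We have $\kappa\le\ell\le V$, $\kappa\le4G$ and $G\le V/2$. With $\omega\le T^{1/3}$ and $T\ge V^5$, these give

$$\epsilon\le\gamma/V,\qquad \epsilon^3T\le4\gamma^3G\ell,\qquad 4\le\epsilon^2T\le\gamma^2\ell^{4/3}\omega.\tag{16}$$

Also $N\ge2^{-G}W$ and $N\ge2^{2k}/(V+1)$.

### The instances

There are $G$ *key* features of cost $q/2$, and $n$ other features of cost $q/(2k)$. The total cost is at most $q(G+3)/2$. This is at most $1$, because $q\le1/2$ always and $q\le1/(2G)$ when $G\ge2$.

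Let $\mathcal F$ consist of the $GN$ sets made of one key and $k$ other features. Each costs exactly $q$. Call a set *qualified* if it contains a member of $\mathcal F$, and *large* if it is qualified but not in $\mathcal F$.

The label $Y$ is a uniform sign. Given $Y$, draw the following signals independently.

- $Z$ equals $Y$ or $0$, each with probability $1/2$. It is visible to qualified sets.
- The sign $\tau$ equals $Y$ with probability $(1+\epsilon)/2$. It is visible to large sets.
- For each $S\in\mathcal F$ there is a sign $\sigma_S$, visible to the supersets of $S$.

Under $\mathbb P_0$, every $\sigma_S$ is uniform. Under $\mathbb P_S$, the single sign $\sigma_S$ instead equals $Y$ with probability $(1+\epsilon)/2$.

Visibility is implemented by secret sharing [16]. Regard each signal as an element of $\mathbb Z_3$. For each signal and each set $A$ to which it is visible, independently give the features in $A$ uniform shares conditioned to sum to the signal. Let $X_v\in[0,1]$ encode the finite list of shares held by $v$.

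Incomplete collections of shares are uniform, and visibility is closed under taking supersets. Thus $X_U$ determines the signals visible to $U$, and its law given $Y$ and all signals depends only on the visible ones. The one-round likelihood ratio of $\mathbb P_S$ to $\mathbb P_0$ under action $U$ is therefore

$$1+\epsilon Y\sigma_S\mathbf 1\{S\subseteq U\}.\tag{17}$$

The rules are as follows. An unqualified set predicts $+1$. A qualified set $U$ predicts $Z$ if $Z\ne0$. If $Z=0$, it predicts $\sigma_U$ when $U\in\mathcal F$ and $\tau$ when $U$ is large. These rules are optimal under every $\mathbb P_S$, because $\tau$ and $\sigma_S$ are equally reliable. They do not depend on $\theta$, so Assumption 1 holds with $L=0$.

Under $\mathbb P_S$, unqualified sets have accuracy $1/2$, and members of $\mathcal F\setminus\{S\}$ have accuracy $3/4$. The set $S$ and all large sets have accuracy $(3+\epsilon)/4$.

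### Small regret forces identification

Suppose that $\mathrm{regret}(T)\le\epsilon T/100$ under every $\mathbb P_S$. Let $T_u$ count the unqualified acquisitions and $T_w$ the acquisitions in $\mathcal F\setminus\{S\}$. Then

$$\mathrm{regret}(T)\ge\tfrac14\mathbb E_ST_u+\tfrac\epsilon4\mathbb E_ST_w.$$

By Markov's inequality, with probability at least $4/5$ both $T_u\le\epsilon T$ and $T_w\le T/4$.

A qualified set with $r$ keys and $k+j$ other features has *excess*

$$x(U)=\frac{c(U)}q-1=\frac{r-1}2+\frac j{2k}.$$

The budget forces the total excess to be at most $T_u$. A large set has $x(U)\ge r/V$. So on the event above there are at most $V\epsilon T\le\gamma T$ large acquisitions, and $S$ is acquired at least $T/2\ge n_1:=\lceil\epsilon^{-2}\rceil$ times.

From now on, halt the learner just before its total excess would exceed $\epsilon T$. The halted learner still satisfies

$$\mathbb P_S(S\text{ is acquired at least }n_1\text{ times})\ge4/5.\tag{18}$$

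### Wide and narrow acquisitions

Call a qualified set *wide* if $j\ge k/4$, and *narrow* otherwise. Put $M=\lceil800\epsilon T/G\rceil$. Let $E_i$ be the event that at least $M$ wide acquisitions contain key $i$. A wide set has $x(U)\ge r/8$, so on every sample path

$$\frac1G\sum_i\mathbf 1_{E_i}\le\frac{8\epsilon T}{GM}\le\frac1{100}.\tag{19}$$

Let $E'_S$ be the event that at least $n_1$ narrow acquisitions contain $S$. A member of $\mathcal F$ contains only one member of $\mathcal F$. A narrow large set contains $r\binom{k+j}k\le V2^{5k/4}x(U)$ members. By Markov's inequality and (16),

$$\begin{aligned}\frac1{GN}\sum_S\mathbb P_0(E'_S)&\le\frac{\epsilon^2T+V2^{5k/4}\epsilon^3T}{GN}\\&\lesssim\gamma^2\ell^{4/3}2^Ge^{-\ell}+\gamma^3V^32^{-3k/4}\ \lesssim\ \gamma^2e^{-\ell/10}.\end{aligned}\tag{20}$$

The last step uses $G\le1+\ell/2$, $k\ge V/4-1$ and $\ell\le V$.

### Change of measure

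Let $S$ have key $i$. Let $Q_S$ be the product of the ratios (17), stopped as soon as $E_i$ or $E'_S$ occurs or the run ends. It has at most $M+n_1$ non-trivial factors. For small $\gamma$, (16) gives

$$\mathbb E_0Q_S^2\le(1+\epsilon^2)^{M+n_1}\le e^{3+3200\gamma^3\ell}\le e^{3+\ell/10}.$$

Under $\mathbb P_0$, the signs $Y\sigma_S$ are independent and uniform. The product of two distinct stopped ratios is therefore a martingale, so $\mathbb E_0Q_SQ_{S'}=1$ for $S\ne S'$. Let $\bar Q_i$ be the average of $Q_S$ over the $N$ sets with key $i$. For $V\ge V_0$,

$$\mathbb E_0\bar Q_i^2\le1+e^{3+V/10}/N\le2.$$

The event in (18) implies $E'_S$, and $\mathbb P_S(E_i\cup E'_S)=\mathbb E_0[Q_S\mathbf 1_{E_i\cup E'_S}]$. Average over $S$ and apply Cauchy–Schwarz with (19) and (20):

$$\frac45\le\frac1G\sum_i\mathbb E_0[\bar Q_i\mathbf 1_{E_i}]+\frac1{GN}\sum_S\mathbb E_0[Q_S\mathbf 1_{E'_S}]\le\sqrt{\frac2{100}}+\mathcal O(\gamma).$$

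This is false for small $\gamma$. Hence some $\mathbb P_S$ has regret greater than $\epsilon T/100=\gamma R/100$. ∎

## Appendix C. Proof of Theorem 3

### The instances

Let feature $0$ be free, and let the other $n=V-1$ features cost $1/n$ each. Identify actions with sets of paid features. Let $k$ be the largest odd integer at most $n/2$, and put $B=Tk/n$. For a small absolute constant $\gamma$, define

$$N=\binom nk\asymp W,\qquad p=2^{1-k}\binom{k-1}{(k-1)/2}\asymp V^{-1/2},\qquad b=\frac p{16V(k+1)},$$

$$\epsilon=\gamma\min\big\{\sqrt{W/T},\ (V^2T)^{-1/3}\big\}.$$

Since $T\ge V^6$, we have $\epsilon\le b\le1/(4V)$.

Let $X$ be uniform on $\{\pm1\}^V$. Rescaling to $[0,1]^V$ does not change the nearest-class-mean rule. Put $\Sigma_U=X_0/2+\sum_{v\in U}X_v$. For $|S|=k$, put $\chi_S=(-1)^{(k-1)/2}\prod_{v\in S}X_v$. Under $\mathbb P_S$, the label $Y\in\{\pm1\}$ satisfies

$$\mathbb E[Y\mid X]=\frac{\Sigma_{[n]}}{2V}+\epsilon\chi_S\in[-\tfrac12,\tfrac12].$$

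Under $\mathbb P_0$, the second term is omitted.

The classes are equally likely, and the mean of class $y$ is $\frac y{2V}(\frac12,1,\dots,1)$ under every $\mathbb P_S$. The nearest-class-mean rule on $U$ is therefore $\operatorname{sign}\Sigma_U$. It is optimal, because $|\Sigma_U|\ge1/2$ and

$$\mathbb E[Y\mid X_U]=\frac{\Sigma_U}{2V}+\epsilon\chi_S\mathbf 1\{S\subseteq U\}.$$

The rule has no ties, so its accuracy is constant near $\theta^*_U$. Assumption 1 thus holds with $L=0$ when each $\Theta_U$ is a small ball around $\theta_U^*$.

### Regret decomposition

Put $a(j)=\mathbb E|\Sigma_U|$ for $|U|=j$. Then

$$\mu^*(U)=\frac12+\frac{a(|U|)}{4V}+\frac\epsilon2\mathbf 1\{S\subseteq U\}\,\mathbb E[\chi_S\operatorname{sign}\Sigma_U].$$

For $U=S$ the last expectation equals $p$, as one sees by conditioning on all but one coordinate of $S$.

The increments $a(j+1)-a(j)=\frac12\mathbb P(|\Sigma_U|=\frac12)$ are positive and non-increasing. They equal $p/2$ at $j=k-1$ and $pk/(2k+2)$ at $j=k$. Hence, for some $\lambda>0$ and all $j$,

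$$\frac{a(j)-a(k)}{4V}\le\lambda(j-k)-b\,|j-k|.$$

The budget gives $\sum_t(|S_t|-k)\le0$. Let $T_S$ count the acquisitions of $S$, and let $T_{\ne}$ count those of size other than $k$. Using $\mathrm{OPT_{LP}}\ge T\mu^*(S)$ and $\epsilon\le b$, we obtain

$$\mathrm{regret}(T)\ge\frac{\epsilon p}2\,\mathbb E_S[T-T_S]+\frac b2\,\mathbb E_ST_{\ne}.$$

### Change of measure

Suppose the regret is at most $\epsilon pT/20$ under every $\mathbb P_S$. Halt the learner just before $T_{\ne}$ would exceed $M=\epsilon pT/b\lesssim\epsilon V^2T$. By Markov's inequality, the halted learner has $\mathbb P_S(T_S>T/2)\ge7/10$. These events are disjoint, so their average probability under $\mathbb P_0$ is at most $1/N$.

A round adds $\mathcal O(\epsilon^2)$ to the divergence $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_S)$ if $S\subseteq S_t$, and nothing otherwise. The average divergence over $S$ is therefore

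$$\lesssim\epsilon^2(M+T/N)\lesssim\gamma^2.$$

Pinsker's inequality now gives $7/10\le1/N+\mathcal O(\gamma)$, which is false for small $\gamma$. Hence some $\mathbb P_S$ has regret greater than $\epsilon pT/20$, which is the claimed bound. ∎
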